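# Partially Observable Sequential Change Detection with Gaussian Sensors: Sharp Limits on the Minimax Gain from Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Partially Observable Multi-sensor Sequential Change Detection (POMSCD), a learner reads only $m$ of $p$ sensors at each epoch. Zhang and Hoi (2019) proposed choosing the sensors adaptively while exploiting their correlations. This paper determines how much that combination can gain. We consider unit-variance Gaussian sensors with a known correlation matrix, and a mean shift of given Euclidean norm and unknown direction. The gain is the factor by which correlation reduces the minimax detection delay relative to independent sensors, to first order as the false alarm rate vanishes. Let $\kappa$ bound the condition number, and put $b=\min\{\kappa,p/m\}$. As $b\to\infty$, the largest possible gain is $1$ for $m=1$, is $(1+o(1))\ln b/\ln\ln b$ for $m=2$, and is $(2+o(1))\ln b$ for every $m\ge3$. The delay lower bounds hold for all detection schemes, and our constructions match their leading constants. The case $m=2$ rests on a sharp Lipschitz approximation of Gaussian projections of finite symmetric sets of unit vectors.

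## Introduction

Limits on energy and bandwidth often allow a monitoring system to read only a few of its sensors at a time. The system must then decide both where to look and when to raise an alarm. Zhang and Hoi (2019) treated this as a combinatorial bandit problem for Gaussian sensors with covariance $\Sigma$. Under a mean shift $\mu$, a set $Z$ of sensors earns the reward $\mu_Z'\Sigma_Z^{-1}\mu_Z$. Their approach rests on the idea that correlation, together with adaptive sampling, makes detection faster.

We ask how far this idea can go when the direction of the shift is unknown. Fix unit variances and the Euclidean norm of the shift. If all sensors are read, correlation cannot improve the worst case, because the shift may follow the noisiest direction. It also cannot improve the worst-case mean reward of any fixed random sampling rule (Remark 1). With adaptive sampling, however, the improvement can be unbounded.

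We determine its largest possible size, to first order in the logarithm of the average run length. With $b$ the smaller of $p/m$ and the allowed condition number, our contributions as $b\to\infty$ are threefold:

(i) No correlation matrix and no scheme gains more than $(2+o(1))\ln b$. In particular, the gain is at most logarithmic in the condition number, however many sensors there are.

(ii) For every $m\ge3$, we construct correlation matrices that attain this bound.

(iii) For $m=2$, the optimal gain has a strictly smaller order, namely $(1+o(1))\ln b/\ln\ln b$. The upper bound cannot be obtained from the usual union bound over pairs of sensors. We prove it by averaging a change-of-measure inequality over many noise levels.

## Related Work

Adaptive sampling for change detection was studied by Liu, Mei, and Shi (2015), and with correlations by Zhang and Hoi (2019). Later work gives delay lower bounds and asymptotically efficient schemes for a given sensing model (Gopalan, Saligrama, and Lakshminarayanan 2021; Veeravalli, Fellouris, and Moustakides 2023; Chaudhuri, Fellouris, and Tajer 2024). Lemma 1 below is a routine result of this kind. Our subject is the resulting information rate, optimized over all correlation matrices. Under full observation, correlation is known to help in some sparse testing problems (Hall and Jin 2010; Kotekal and Gao 2021). We assume no sparsity.

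Two upper bounds on the gain follow from standard arguments. A constant shift gives the bound $\kappa$. A union bound over sensor sets, as used in sparse approximation (Mulayoff and Michaeli 2018), gives $(2+o(1))\ln(p/m)$. Plank theorems (Glazyrin, Karasev, and Polyanskii 2022, Corollary 1.8) control the observed share of the Mahalanobis norm, but a direct conversion to the Euclidean norm again costs a factor $\kappa$. We replace $\kappa$ by $(2+o(1))\ln\kappa$, and show that the union bound is sharp for $m\ge3$ but not for $m=2$. We know of no earlier construction with unbounded gain.

Several of our tools have established origins.

- The penalized subset in Lemma 2 comes from model selection (Birgé and Massart 2001).
- Lemma 3 combines the PAC-Bayesian change of measure (Audibert and Bousquet 2007; Catoni 2007) with the relation between entropy and Gaussian estimation error (Verdú 2010). Averaging over the noise level also appears in stochastic localization (Eldan 2020; El Alaoui and Montanari 2022).
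- The loss of order $\sqrt{\ln n}$ in mapping $n$ Euclidean points to the line is classical (see Matoušek and Rabinovich 2001). Discretized spheres, which we use in Lemma 4, are standard hard examples for such maps (see Kwok, Lau, and Tung 2022).
- Block constructions from sphere coverings appear in Mulayoff and Michaeli (2018). Enforcing linearity by three-term checks, as in Lemma 5, is in the spirit of Blum, Luby, and Rubinfeld (1993).

## Problem Formulation

The vectors $\mathbf X(t)\in\mathbb R^p$ are independent over time. They have law $N(0,\Sigma)$ before an unknown epoch $\tau$, and law $N(\mu,\Sigma)$ from $\tau$ on. The matrix $\Sigma$ is known, positive definite, and has unit diagonal. The shift has Euclidean norm $\|\mu\|=\delta>0$ and is otherwise unknown.

At each epoch, a scheme chooses a set $Z(t)$ of $m$ sensors, using its past readings and possibly randomization. It then observes $\mathbf X_{Z(t)}(t)$. It raises an alarm at a stopping time $T$. Under the Average Run Length (ARL) constraint $E_\infty T\ge\gamma$, the minimax Average Detection Delay is

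$$
\mathrm{ADD}^\star(\gamma)=\inf_{\text{schemes}}\ \sup_{\|\mu\|=\delta}\ \sup_{\tau\ge1}E_{\tau,\mu}(T-\tau+1\mid T\ge\tau).
$$

The reward of a set $Z$ is

$$
r_Z(\mu)=\mu_Z'\Sigma_Z^{-1}\mu_Z=\max_{\beta\ne0,\ \operatorname{supp}\beta\subseteq Z}\frac{(\beta'\mu)^2}{\beta'\Sigma\beta},\tag{1}
$$

and we write $r^\star(\mu)=\max_{|Z|=m}r_Z(\mu)$. Rewards are nondecreasing in $Z$ and add over independent blocks of sensors.

Let $v_1,\dots,v_p$ be the rows of $\Sigma^{1/2}$, which are unit vectors. Let $P_Z$ be the orthogonal projection onto the span of $\{v_i:i\in Z\}$. Then (1) gives $r_Z(\Sigma^{1/2}\theta)=\|P_Z\theta\|^2$.

Define the *gain* of $\Sigma$ as

$$
\Gamma(\Sigma,m)=\frac pm\,\min_{\mu\ne0}\frac{r^\star(\mu)}{\|\mu\|^2}.
$$

Independent sensors have $\Gamma(I,m)=1$. The next lemma shows that $\Gamma$ is the factor by which correlation reduces the delay.

**Lemma 1.** *For fixed $\Sigma$, $m$ and $\delta$,*

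$$
\lim_{\gamma\to\infty}\frac{\mathrm{ADD}^\star(\gamma)}{\ln\gamma}=\frac{2p}{m\,\delta^2\,\Gamma(\Sigma,m)}.
$$

**Proof.** Put $r=\min_{\|\mu\|=\delta}r^\star(\mu)$, so that the claimed limit is $2/r$.

For the lower bound we follow Lai (1998). Fix a minimizing $\mu$ and $\eta\in(0,1)$, and let $n=\lfloor2(1-\eta)\ln\gamma/r\rfloor$. For large $\gamma$, some $\tau$ satisfies $P_\infty(T\ge\tau)>0$ and $P_\infty(T<\tau+n\mid T\ge\tau)\le2n/\gamma$. Otherwise $P_\infty(T>jn)\le(1-2n/\gamma)^j$ for all $j$, which gives $E_\infty T\le\gamma/2$.

Condition on $T\ge\tau$. Under $P_{\tau,\mu}$, the log-likelihood ratio of the next $n$ epochs is at most $nr/2$ plus a centered martingale of variance at most $nr$. By Chebyshev's inequality, it exceeds $(1-\eta/2)\ln\gamma$ with probability $o(1)$. A change of measure gives

$$
P_{\tau,\mu}(T<\tau+n\mid T\ge\tau)\le\gamma^{1-\eta/2}\cdot\frac{2n}{\gamma}+o(1)=o(1),
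$$

uniformly over schemes. The delay is therefore at least $(1-o(1))n$. Now let $\eta\to0$.

For the upper bound, divide time into cycles. Each cycle first spends $k\lceil p/m\rceil$ epochs collecting $k$ readings of every sensor, with sample means $\hat\mu$. It then reads a set $Z$ maximizing $r_Z(\hat\mu)$ for $k^2$ epochs. Its score $Y$ is the sum of $\hat\mu_Z'\Sigma_Z^{-1}\mathbf X_Z-r_Z(\hat\mu)/2$ over those $k^2$ epochs. Stop after the first cycle $j$ with $\max_{i\le j}(Y_i+\dots+Y_j)\ge\ln\gamma$.

Without a change, $Ee^Y=1$, so $\sum_{i\le j}e^{Y_i+\dots+Y_j}-j$ is a martingale. Optional stopping gives $E_\infty T\ge\gamma$.

After the change, $E\|\hat\mu-\mu\|^2=p/k$. Each $\sqrt{r_Z}$ is a seminorm bounded by $\|\cdot\|/\sqrt{\lambda_{\min}(\Sigma)}$. Hence, uniformly over $\|\mu\|=\delta$,

$$
EY=\frac{k^2}2E\big[r_Z(\mu)-r_Z(\hat\mu-\mu)\big]\ge\frac{k^2}2(r-o(1))\qquad(k\to\infty).
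$$

A random walk with i.i.d. increments $Y$ and $EY>0$ crosses a level $h\ge0$ within $h/EY+EY^2/(EY)^2$ steps on average (Lorden 1970). For fixed $k$, $EY^2$ is bounded over $\|\mu\|=\delta$. Apply this to the complete cycles after $\tau$, and add one cycle for the incomplete one. Letting $\gamma\to\infty$ and then $k\to\infty$ finishes the proof. ∎

## Our Results

For $\kappa\in[1,\infty]$, let $G(p,m,\kappa)$ be the supremum of $\Gamma(\Sigma,m)$ over $p\times p$ correlation matrices with condition number at most $\kappa$. Throughout, $b=\min\{\kappa,p/m\}$.

**Theorem 1.** *We have $G(p,1,\kappa)=1$. As $b\to\infty$,*

$$
G(p,m,\kappa)=
\begin{cases}
(1+o(1))\,\dfrac{\ln b}{\ln\ln b},& m=2,\\[2mm]
(2+o(1))\,\ln b,& m\ge3.
\end{cases}
$$

*The convergence is uniform in $p$, $m$ and $\kappa$. The upper bounds need only $\lambda_{\max}(\Sigma)\le\kappa$.*

The last condition is weaker than the bound on the condition number, because $\lambda_{\min}(\Sigma)\le1$. We prove the upper bounds with random shifts, using

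$$
\Gamma(\Sigma,m)\le\frac pm\cdot\frac{E\,r^\star(\mu)}{E\|\mu\|^2}.\tag{2}
$$

### A Hard Shift for Every Sensing Budget

We start from a shift distributed like the noise, and remove the part of it that small sensor sets see unusually well.

**Lemma 2.** *If $\lambda_{\max}(\Sigma)\le\kappa$ and $b$ exceeds an absolute constant, then*

$$
\Gamma(\Sigma,m)\le2\ln b+7\ln\ln b+O(1).
$$

**Proof.** Put $C=2\ln b+7\ln\ln b$ and $q=(eC)^{3/2}e^{-C/2}$. Then $bq=O(\ln^{-2}b)$.

Draw $g\sim N(0,I_p)$. Let $W$ maximize $\|P_Wg\|^2-C|W|$ over all subsets of sensors, and put $H=\|P_Wg\|^2$. Comparison with the empty set gives $H\ge C|W|$. Since $C\ge3$, it follows that

$$
\frac HC\le\frac{1-1/C}{2}H-\frac{C-3}{2}|W|.
$$

For each fixed set $S$, the variable $\|P_Sg\|^2$ is $\chi^2_{|S|}$. Summing over the possible values of $W$ gives

$$
Ee^{H/C}\le\sum_SC^{|S|/2}e^{-(C-3)|S|/2}=(1+q/C)^p.
$$

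By Jensen's inequality, $EH\le pq$.

Suppose first that $b=p/m$, and take $\mu=\Sigma^{1/2}g$. Then $E\|\mu\|^2=p$, and the maximality of $W$ gives $r^\star(\mu)\le Cm+H$. So (2) yields $\Gamma\le C+bq$.

Suppose next that $b=\kappa$. Take $\theta=g-P_Wg$ and $\mu=\Sigma^{1/2}\theta$. For every $Z$, the maximality of $W$ gives

$$
r_Z(\mu)\le\|P_{W\cup Z}\theta\|^2=\|P_{W\cup Z}g\|^2-\|P_Wg\|^2\le C|Z|.
$$

By Minkowski's inequality, $(E\|\mu\|^2)^{1/2}\ge\sqrt p-\sqrt{\kappa EH}\ge\sqrt p\,(1-\sqrt{bq})$. So (2) yields $\Gamma\le C/(1-\sqrt{bq})^2=C+O(1)$. ∎

### A Harder Shift for Two Sensors

For a pair of sensors, the reward is

$$
r_{\{i,j\}}(\mu)=\frac{(\mu_i-\mu_j)^2}{\|v_i-v_j\|^2}+\frac{(\mu_i+\mu_j)^2}{\|v_i+v_j\|^2}.\tag{3}
$$

A hard shift is therefore an odd function on $\{\pm v_i\}$ with large values and a small Lipschitz constant. A Gaussian projection of $n$ points can have Lipschitz constant of order $\sqrt{\ln n}$. We show that a small modification has a smaller order.

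**Lemma 3.** *For each $\eta\in(0,1)$ there are $M$ and $n_0$ with the following property. Let $n\ge n_0$. Let $V=-V$ be a finite set of unit vectors in a Euclidean space, and suppose that*

$$
N(x)=\{v\in V:\|v-x\|\le1\}
$$

*has at most $n$ elements for every $x\in V$. Put*

$$
\ell=\frac{2\ln n}{(1-\eta)\ln\ln n}.
$$

*Then there is a random odd $\sqrt\ell$-Lipschitz function $f:V\to[-M,M]$ with $Ef(v)^2\ge1-\eta$ for every $v\in V$.*

**Proof.** Let $g$ be a standard Gaussian vector, and let $h(v)$ be $\langle g,v\rangle$ clipped to $[-M,M]$. Choose $M$ so that $Eh(v)^2\ge1-\eta/2$, and put $\zeta=\eta/(8M)$. We will construct random variables $\xi(v)\ge0$ with $E\xi(v)\le2\zeta$ and

$$
h(y)-h(x)\le\sqrt\ell\,\|x-y\|+\xi(x)+\xi(y)\qquad\text{for all }x,y\in V.\tag{4}
$$

Set $J=(1-\eta)\ln\ln n$, $s_0=100\ln n$ and $s_1=s_0e^J$. As $n\to\infty$,

$$
\ell/s_0\to0,\qquad s_1/\ell^2\to0.\tag{5}
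$$

All limits below are uniform in $V$. Write $\operatorname{Av}_s\phi(s)=J^{-1}\int_{s_0}^{s_1}\phi(s)\,ds/s$. Let $E_{y,s}$ denote expectation over $z\sim N(y,I/s)$, with $g$ held fixed. Define the posterior mean

$$
\hat v_{x,s}(z)=\frac{\sum_{v\in N(x)}v\,e^{-s\|z-v\|^2/2}}{\sum_{v\in N(x)}e^{-s\|z-v\|^2/2}}.
$$

*Step 1: estimation error averaged over noise levels.* Let $y\in N(x)$. Realize $z$ as $y+B_s/s$, where $B$ is a standard Brownian motion. The posterior weights are proportional to

$$
\omega_v(s)=\exp\big(\langle v-y,B_s\rangle-s\|v-y\|^2/2\big).
$$

Their sum $U_s$ over $N(x)$ satisfies $U_0\le n$ and $U_s\ge\omega_y(s)=1$. By Itô's formula,

$$
d\ln U_s=\langle\hat v_{x,s}-y,dB_s\rangle-\tfrac12\|\hat v_{x,s}-y\|^2ds.
$$

The integrand is bounded, so taking expectations gives $\int_0^\infty E_{y,s}\|\hat v_{x,s}-y\|^2ds\le2\ln n$. Therefore

$$
\operatorname{Av}_s\big[s\,E_{y,s}\|\hat v_{x,s}-y\|^2\big]\le\ell.\tag{6}
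$$

*Step 2: the bias.* For $\|x-y\|\le1/2$, put $a_{xy}=\operatorname{Av}_sE_{y,s}\hat v_{x,s}$. By (6) and Jensen's inequality, $\|a_{yy}-y\|\le\sqrt{\ell/s_0}$.

Both $N(x)$ and $N(y)$ contain $K=\{v\in V:\|v-y\|\le1/2\}$. For either choice of $N$, the posterior mass outside $K$ is at most

$$
\min\Big\{1,\sum_{v\in N\setminus K}\omega_v\Big\}\le\sum_{v\in N\setminus K}\sqrt{\omega_v}.
$$

Each term on the right has mean $e^{-s\|v-y\|^2/8}\le e^{-s/32}$. Each posterior mean differs from the weighted mean over $K$ by at most twice this mass. Hence $\|a_{xy}-a_{yy}\|\le4ne^{-s_0/32}\le4/n^2$.

Define

$$
\xi_1(y)=\max_{x\in V:\ \|x-y\|\le1/2}|\langle g,y-a_{xy}\rangle|.
$$

The maximum has at most $n$ terms, so $E\xi_1(y)\le\sqrt{\ell/s_0}+4/n=o(1)$.

*Step 3: change of measure.* For $t>0$, put

$$
R_{x,s,t}=E_{x,s}\exp\Big(ts\langle g,\hat v_{x,s}-x\rangle-\tfrac12t^2s^2\|\hat v_{x,s}-x\|^2\Big).
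$$

This variable has mean $1$ over $g$, and it does not depend on $y$.

We use the inequality $E_Q\varphi\le\mathrm{KL}(Q\|P)+\ln E_Pe^\varphi$ with $Q=N(y,I/s)$ and $P=N(x,I/s)$. The divergence is $s\|x-y\|^2/2$. Taking $\varphi$ to be the exponent above and using $\ln R\le R$, we obtain

$$
\langle g,E_{y,s}\hat v_{x,s}-x\rangle\le\frac{ts}2E_{y,s}\|\hat v_{x,s}-x\|^2+\frac{\|x-y\|^2}{2t}+\frac{R_{x,s,t}}{ts}.\tag{7}
$$

Let $\mathcal T=\{k\zeta/\ell:k=1,\dots,\lceil2M/\zeta\rceil+1\}$, and define

$$
\xi_2(x)=\sum_{t\in\mathcal T}\operatorname{Av}_s\frac{R_{x,s,t}}{ts}.
$$

By (5), $E\xi_2(x)\le|\mathcal T|\,\ell/(\zeta s_0)=o(1)$. Thus $\xi=\zeta+\xi_1+\xi_2$ has mean at most $2\zeta$ for large $n$.

To verify (4), put $\rho=\sqrt\ell\,\|x-y\|$. If $\rho>2M$, then (4) holds because $|h|\le M$. Otherwise $\|x-y\|\le1/2$ for large $n$, and we can choose $t\in\mathcal T$ with $\rho\le t\ell\le\rho+\zeta$.

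Average (7) over $s$. By Minkowski's inequality, (6) and (5), the first term on the right becomes at most

$$
\frac t2\big(\sqrt\ell+\sqrt{s_1}\,\|x-y\|\big)^2=\frac{t\ell}2\Big(1+\frac{\rho\sqrt{s_1}}\ell\Big)^2\le\frac\rho2+\zeta
$$

for large $n$. The second term equals $\rho^2/(2t\ell)\le\rho/2$. Adding $\langle g,y-a_{xy}\rangle\le\xi_1(y)$ gives

$$
\langle g,y-x\rangle\le\rho+\zeta+\xi_2(x)+\xi_1(y).
$$

Since $h(y)-h(x)\le\max\{0,\langle g,y-x\rangle\}$, this proves (4).

*Step 4: the function.* Put

$$
f_0(v)=\min_{x\in V}\big\{h(x)+\xi(x)+\sqrt\ell\,\|v-x\|\big\}.
$$

This function is $\sqrt\ell$-Lipschitz, and (4) gives $|f_0-h|\le\xi$. Let $f(v)$ be $(f_0(v)-f_0(-v))/2$ clipped to $[-M,M]$. Then $f$ is odd and $\sqrt\ell$-Lipschitz. Since $h$ is odd, $E|f(v)-h(v)|\le2\zeta$. Consequently $Ef(v)^2\ge Eh(v)^2-4M\zeta\ge1-\eta$. ∎

### Correlation Matrices That Attain the Limits

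Both constructions consist of independent blocks. A block of $n$ sensors is specified by unit vectors $u_1,\dots,u_n\in\mathbb R^d$, called loadings, and by $\epsilon\in(0,1)$. Its correlation matrix is

$$
\Sigma_{ij}=(1-\epsilon)\langle u_i,u_j\rangle+\epsilon\,\mathbf 1\{i=j\}.
$$

The eigenvalues lie in $[\epsilon,n]$. By (1), every $\beta$ supported on $Z$ satisfies

$$
(\beta'\mu)^2\le r_Z(\mu)\Big(\Big\|\sum_i\beta_iu_i\Big\|^2+\epsilon\|\beta\|^2\Big).\tag{8}
$$

We also use the standard fact that, for $\alpha\le1$, the unit sphere of $\mathbb R^d$ has an $\alpha$-net with at most $(3/\alpha)^d$ points. In the next two lemmas, $\eta\in(0,1)$ is fixed and $o(1)$ refers to $n\to\infty$, uniformly in $\mu$.

**Lemma 4.** *For every large $n$ there is a block with $\epsilon\ge(\ln n)^{-9}$ such that, for all $\mu\in\mathbb R^n$,*

$$
\max_{|Z|=2}r_Z(\mu)\ge(2-\eta-o(1))\,\frac{\ln n}{\ln\ln n}\cdot\frac{\|\mu\|^2}n.
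$$

**Proof.** Put $d=\lfloor(2-\eta)\ln n/\ln\ln n\rfloor$, $\alpha=1/(\sqrt d\,\ln d)$ and $\epsilon=\alpha^2$. Take an $\alpha$-net of the sphere with $L$ points, where

$$
\ln L\le d\ln(3/\alpha)=(1-\eta/2+o(1))\ln n.
$$

Let $w_j$ be the uniform probability of the Voronoi cell of the $j$th net point. Distribute the $n$ loadings among the net points, placing at most $nw_j+1$ at the $j$th.

Write $R=\max_{|Z|=2}r_Z(\mu)$. Then $\mu_i^2\le R$ for all $i$. Together with (8), this gives, for all $i,j$ and signs $\sigma,\sigma'$,

$$
|\sigma\mu_i-\sigma'\mu_j|\le\sqrt R\,\big(\|\sigma u_i-\sigma'u_j\|+\sqrt2\,\alpha\big).
$$

On the sphere, define

$$
F_0(x)=\min_{i,\sigma}\big\{\sigma\mu_i+\sqrt R\,\|x-\sigma u_i\|\big\},\qquad F(x)=\frac{F_0(x)-F_0(-x)}2.
$$

Then $\sigma\mu_i-\alpha\sqrt{2R}\le F_0(\sigma u_i)\le\sigma\mu_i$, so $|F(u_i)-\mu_i|\le\alpha\sqrt R$. The function $F$ is odd and $\sqrt R$-Lipschitz. The Poincaré inequality for the uniform probability on the sphere states that $\operatorname{Var}F\le(d-1)^{-1}\int\|\nabla F\|^2$. It gives $\int F^2\le R/(d-1)$.

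Let $a_j$ be the largest $|\mu_i|$ among the sensors at the $j$th net point, or $0$ if there are none. Throughout the $j$th cell, $a_j\le|F(x)|+2\alpha\sqrt R$. Therefore

$$
\|\mu\|^2\le\sum_j(nw_j+1)a_j^2\le nR\big((d-1)^{-1/2}+2\alpha\big)^2+LR=(1+o(1))\frac{nR}d.
$$

This is the claim. ∎

With three readings, linear relations among the loadings can be checked directly. This removes the need for a fine net.

**Lemma 5.** *For every large $n$ there is a block with $\epsilon\ge(\ln n)^{-9}$ such that, for all $\mu\in\mathbb R^n$,*

$$
(2-\eta)\ln n\cdot\frac{\|\mu\|^2}n\le(1+o(1))A+o(1)\,Q,
$$

*where $A=\max_i\mu_i^2$ and $Q=\max_{|Z|=3}r_Z(\mu)$.*

**Proof.** Put $d=\lceil\ln^2n\rceil$, $\epsilon=d^{-4}$, $t=\sqrt{(2-\eta)\ln n/d}$ and $L=\lfloor n^{1-\eta/4}\rfloor$.

We first find a set $\mathcal C$ of $L$ unit vectors, each with nonzero first coordinate, such that

$$
\max_{c\in\mathcal C}\langle c,\theta\rangle\ge t\|\theta\|\qquad\text{for all }\theta\in\mathbb R^d.\tag{9}
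$$

Draw the vectors independently and uniformly. A coordinate of a uniform unit vector has density at least $\frac12(1-x^2)^{d/2}$ on $[-1,1]$. It therefore exceeds $t+1/d$ with probability at least

$$
\frac1{2d}\big(1-(t+2/d)^2\big)^{d/2}=n^{-1+\eta/2-o(1)}.
$$

Fix a $(1/d)$-net. The probability that some net point has inner product below $t+1/d$ with all $L$ vectors is at most $(3d)^d\exp(-n^{\eta/4-o(1)})$. This tends to zero, so a set satisfying (9) exists.

For $c\in\mathcal C$ and $1\le j\le d$, let $c^{(j)}=(c_1,\dots,c_j,0,\dots,0)$. Include a sensor $(c,j)$ with loading $c^{(j)}/\|c^{(j)}\|$. Give the remaining $n-Ld$ sensors the coordinate loadings $e_1,\dots,e_d$, as evenly as possible. Each $e_j$ occurs at least once, and

$$
\sum_i\langle u_i,\theta\rangle^2\le(n/d+1+Ld)\|\theta\|^2=(1+o(1))\frac nd\|\theta\|^2.\tag{10}
$$

Given $\mu$, choose one reference sensor with loading $e_j$ for each $j$, and let $\theta_j$ be its shift. The residuals $\nu_i=\mu_i-\langle u_i,\theta\rangle$ vanish at the reference sensors. If $\sum_i\beta_iu_i=0$ is a relation among at most three sensors, then (8) gives

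$$
|\beta'\nu|=|\beta'\mu|\le\sqrt{\epsilon Q}\,\|\beta\|.
$$

In particular, every sensor with a coordinate loading has $|\nu_i|\le\sqrt{2\epsilon Q}$.

The identity $c^{(j)}=c^{(j-1)}+c_je_j$, with $c^{(0)}=0$, is such a relation, and it has $\|\beta\|^2=2\|c^{(j)}\|^2$. Hence

$$
\Big|\,\|c^{(j)}\|\,\nu_{(c,j)}-\|c^{(j-1)}\|\,\nu_{(c,j-1)}\Big|\le\sqrt{2\epsilon Q}\,\|c^{(j)}\|,
$$

where the second term on the left is absent for $j=1$. The norms $\|c^{(j)}\|$ are nondecreasing in $j$. Summing along each chain therefore shows that

$$
\max_i|\nu_i|\le\Delta,\qquad\text{where }\Delta=d\sqrt{2\epsilon Q}=\sqrt{2Q}/d.
$$

Every $c\in\mathcal C$ is a loading, so (9) gives $t\|\theta\|\le\sqrt A+\Delta$. Combining this with (10),

$$
t\sqrt d\,\frac{\|\mu\|}{\sqrt n}\le(1+o(1))(\sqrt A+\Delta)+t\sqrt d\,\Delta=(1+o(1))\sqrt A+o(1)\sqrt Q.
$$

Square this inequality and use $A\le Q$. ∎

### The Optimal Gain and Detection Delay

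**Proof of Theorem 1.** For $m=1$, we have $r^\star(\mu)=\max_i\mu_i^2$ for every $\Sigma$, so $\Gamma=1$.

*Upper bounds.* Lemma 2 covers $m\ge3$. For $m=2$, take $V=\{\pm v_1,\dots,\pm v_p\}$. Unit vectors within distance $1$ have inner product at least $1/2$. Also $\sum_i\Sigma_{ij}^2=(\Sigma^2)_{jj}\le\kappa$. Hence $|N(x)|\le\min\{4\kappa,p\}\le4b$.

Apply Lemma 3 with $n=\lceil4b\rceil$, and put $\mu_i=f(v_i)$. One denominator in (3) is at least $2$, so its term is at most $2M^2$. The other term is at most $\ell$. By (2),

$$
\Gamma(\Sigma,2)\le\frac{\ell+2M^2}{2(1-\eta)}=\frac{1+o(1)}{(1-\eta)^2}\cdot\frac{\ln b}{\ln\ln b}.
$$

*Lower bounds.* Put $n=\lfloor b^{1-\eta}\rfloor$, and split the sensors into independent blocks of sizes $n_k\in[n,2n)$. Build each block by Lemma 4 if $m=2$, and by Lemma 5 if $m\ge3$. For large $b$, the condition number is at most $2n(\ln2n)^9\le b\le\kappa$, and each $n_k$ is at most $p/m$.

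If $m=2$, some block has $\|\mu^{(k)}\|^2/n_k\ge\|\mu\|^2/p$, where $\mu^{(k)}$ is the shift on that block. Lemma 4 gives

$$
\Gamma\ge(1-\eta/2-o(1))\frac{\ln n}{\ln\ln n}.
$$

If $m\ge3$, let $A_k$ and $Q_k$ be the quantities of Lemma 5 in block $k$. The weights $w_k=mn_k/p$ lie in $[0,1]$ and sum to $m$. So $\sum_kw_kA_k$ is at most the sum of the $m$ largest $A_k$, and likewise for $Q_k$. We may read one sensor in each of $m$ blocks, or three sensors in each of $\lfloor m/3\rfloor$ blocks. Therefore

$$
\sum_kw_kA_k\le r^\star(\mu),\qquad\sum_kw_kQ_k\le\frac m{\lfloor m/3\rfloor}\,r^\star(\mu)\le5r^\star(\mu).\tag{11}
$$

Multiply the inequality of Lemma 5 by $w_k$ and sum over the blocks. This gives

$$
(2-\eta)\ln n\cdot\frac mp\|\mu\|^2\le(1+o(1))\,r^\star(\mu),
$$

so $\Gamma\ge(2-\eta-o(1))\ln n$.

For fixed $\eta$, all error terms above are bounded in terms of $b$ alone. Letting $b\to\infty$ and then $\eta\to0$ completes the proof. ∎

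Lemma 1 converts Theorem 1 into a statement about delay.

**Corollary 1.** *Let $D$ be the infimum of $\lim_{\gamma\to\infty}\mathrm{ADD}^\star(\gamma)/\ln\gamma$ over correlation matrices with condition number at most $\kappa$. Then $D=2p/\delta^2$ for $m=1$. As $b\to\infty$,*

$$
D=(1+o(1))\frac{p\,\ln\ln b}{\delta^2\ln b}\quad(m=2),\qquad D=(1+o(1))\frac{p}{m\,\delta^2\ln b}\quad(m\ge3).
$$

**Remark 1.** Adaptivity is essential to the gain. If $\mu\sim N(0,\Sigma)$, then $E\|\mu\|^2=p$ and $E\,r_Z(\mu)=m$ for each fixed $Z$ of size $m$. So for any fixed distribution over sensor sets, some nonzero shift has mean reward at most $(m/p)\|\mu\|^2$. This covers the sampling rules of the RAND and ORACLE benchmarks of Zhang and Hoi (2019), the latter with $m=p$.

**Remark 2.** The constant $2$ in Lemma 3 is optimal. A smaller constant would give an upper bound on $G(p,2,\infty)$ below the value attained through Lemma 4.

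## Case Studies

Two closed-form examples show that correlation can act in either direction in small systems.

**Equal positive correlations.** The synthetic experiments of Zhang and Hoi (2019) use $m=5$ and all off-diagonal correlations equal to $1/2$. The all-ones shift has reward $5/3$ on every set of five sensors, so $\Gamma\le1/3$. The first-order minimax delay is at least three times that of independent sensors, whichever scheme is used.

**Nearly balanced triples.** Let $m\ge3$ and $p=3m$. Use $m$ independent blocks, each with three planar loadings at angles of $120^\circ$. Correlations within a block equal $-(1-\epsilon)/2$.

Let $S_k$ be the sum of the shifts in block $k$. By (8), $S_k^2\le3\epsilon Q_k$. Among three numbers that sum to zero, the largest square is at least half the sum of the squares. Subtracting the block mean therefore gives $\|\mu^{(k)}\|\le\sqrt{2A_k}+2|S_k|$. By Minkowski's inequality and (11),

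$$
\Gamma\ge\frac{3}{(\sqrt2+2\sqrt{15\epsilon})^2},
$$

which tends to $3/2$ as $\epsilon\to0$. Thus nine sensors, read three at a time, already allow a strict gain.

## Conclusions

This paper determined how much correlation can reduce the first-order minimax delay in POMSCD, for unit-variance Gaussian sensors and shifts of a given Euclidean norm. As $b=\min\{\kappa,p/m\}$ grows, the optimal factor is $1$ for one reading per epoch, asymptotically $\ln b/\ln\ln b$ for two, and asymptotically $2\ln b$ for three or more. These results take the ARL to infinity first and place no limit on computation. The optimal gain at a finite ARL, and its exact value for bounded $b$, remain open.
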